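\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\hnu}{\hat{\nu}}
\newcommand{\hta}{\widehat{\theta}}
\newcommand{\AIC}{\mathrm{AIC}}
\newcommand{\BAIC}{\mathrm{BAIC}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Information Criterion for Kernel Density Estimation That Works for Every Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guglielmini, Volobouev and Trindade defined the effective degrees of freedom (EDoF) of a kernel density estimate, and suggested using it in an Akaike criterion for the bandwidth. We show that the mean of their plug-in EDoF, divided by the sample size, equals the mean squared Hellinger sampling error up to absolute constants, for every nonnegative kernel and every distribution. The plain criterion nevertheless fails, whatever the penalty factor. We repair it by bounding the log-likelihood ratios and keeping the penalty. For the Gaussian kernel in $\R^d$, the resulting bandwidth has Hellinger risk within a constant factor of the best over all $h>0$, for every density and every sample size, with no remainder term and no sample splitting. For regular light-tailed densities, the ratio of the risks tends to one when the penalty factor is $2^{d/2}$.
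\end{abstract}

\section{Introduction}

Akaike's criterion chooses a parametric model by charging the log-likelihood one unit per parameter. Using it in kernel density estimation (KDE) requires a substitute for the number of parameters, a price for each of them, and a proof that the resulting bandwidth is good. \citet{GVT} supplied the first of these and studied the second by simulation. This paper supplies the second and the third.

Let $X_1,\ldots,X_n$, $n\ge2$, be independent copies of $X$, and let $K(x,y)\ge0$ be a generalized kernel, meaning that $\int K(x,y)dy=1$ for every $x$. The KDE is $\hf(y)=n^{-1}\sum_iK(X_i,y)$, and its mean is $f_K(y)=\E K(X,y)$. The oracle and empirical \emph{effective degrees of freedom} (EDoF) of \citet{GVT} are
\begin{equation}\label{eq:edof}
\nu=\int\frac{\E K^2(X,y)}{\E K(X,y)}dy-1,\qquad
\hnu=\int\frac{\sum_iK^2(X_i,y)}{\sum_iK(X_i,y)}dy-1,
\end{equation}
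with $0/0=0$. Always $0\le\hnu\le n-1$, and we write $\hta=1+\hnu$. For kernels indexed by a bandwidth $h$, those authors consider
\begin{equation}\label{eq:aic}
\AIC(h)=p\,\hnu_h-\ell(h),\qquad \ell(h)=\sum_{i=1}^n\log\hf_h(X_i),
\end{equation}
and leave open both the penalty factor $p$ and the performance of the rule. \citet{Loader} had proposed a criterion of this form with other definitions of EDoF; see also \citet{MP}. We measure performance by the squared Hellinger distance
\[
H^2(u,v)=\int(\sqrt u-\sqrt v)^2 .
\]
Locally this is half the Kullback--Leibler divergence, but it is finite for every pair of densities.

Likelihood-based bandwidths have long been known to be fragile. Likelihood cross-validation can be inconsistent even for exponential tails \citep{SG}, and its behavior depends on how the tails of the kernel match those of the density \citep{Hall}. The optimality theorem of \citet{Marron} concerns a set on which the density is bounded away from zero, and \citet{Kanazawa} relates the Hellinger and Kullback--Leibler optimal bandwidths for compactly supported densities.

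Stronger guarantees have been obtained by giving up the likelihood. Least squares cross-validation is asymptotically optimal in $L_2$ for all bounded densities \citep{Stone}, but inconsistent for some unbounded ones \citep{Devroye89}. Later oracle inequalities in $L_q$ norms include \citet{GL} and \citet{LMR}, and \citet{Varet} single out the Hellinger and $L_1$ losses as desirable extensions of the latter. \citet{DL96,DL97} cover all densities in $L_1$, with asymptotic factor 3, by splitting the sample. For Hellinger loss, \citet{Baraud11} selects among estimators without splitting, at the price of a term involving the dimension of auxiliary models. The result closest to ours is Theorem 1 of \citet{BMM}, on $V$-fold selection by robust tests. It applies to a countable list of bandwidths with prior weights. Its leading constant exceeds 18, and its remainder depends on the weight given to the best bandwidth.

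We show that a small change to \eqref{eq:aic} gives a rule with two properties. It is within a constant factor of the best of all bandwidths for every density and every $n$, with no remainder. It is also asymptotically optimal, with factor one, for regular light-tailed densities. We know of no earlier selector with both properties in Hellinger loss. The change is to replace the logarithm of a likelihood ratio by a bounded function. That idea goes back to \citet{Huber}, and we use it in the form developed for $\rho$-estimation by \citet{BBS} and \citet{BB}. The new difficulty is that each KDE is evaluated at the very points from which it was built. We must show that the EDoF pays for this overfitting in all circumstances, at a price low enough to preserve efficiency.

Section~\ref{sec:edof} identifies what $\hnu$ measures. Section~\ref{sec:crit} explains the failure of \eqref{eq:aic} and defines the new rule. The oracle inequality is in Section~\ref{sec:oracle} and the optimal penalty factor in Section~\ref{sec:factor}. Section~\ref{sec:normal} works out the case of normal data. Proofs are collected in the Appendix.

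\section{Effective Degrees of Freedom: What the Empirical Version Measures}\label{sec:edof}

The oracle EDoF is a $\chi^2$ mutual information, and $\nu/n$ is the mean $\chi^2$ divergence of $\hf$ from $f_K$. It can be infinite for a Gaussian kernel even when $X$ is sub-Gaussian \citep{GGNP}. It is therefore too large to describe the Hellinger error in general. The empirical version describes that error without any assumption.

\begin{theorem}\label{th:edof}
For every generalized kernel $K\ge0$, every distribution of $X$, and every $n\ge2$, the following hold.
\begin{itemize}
\item[(i)] $\displaystyle \frac{\E\hnu}{18n}\le\E H^2(f_K,\hf)\le\frac{2n}{(n-1)^2}\,\E\hnu$.
\item[(ii)] $\V(\hnu)\le4\E\hta$. If $L=nH^2(u,\hf)$ for a fixed density $u$, then $\V(L)\le128\,\E L+16\,\E\hnu$.
\item[(iii)] $\E\hnu$ is nondecreasing in $n$, with limit $\nu\in[0,\infty]$.
\end{itemize}
\end{theorem}
\begin{proof}
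Given in Appendix~\ref{app:edof}.
\end{proof}

For a histogram, $\hta$ is the number of occupied bins, and the upper bound in (i) is of the type found in \citet{BR}. Part (iii) proves that the bias of $\hnu$ is never positive, as the simulations of \citet{GVT} indicated.

\section{The Information Criterion: Plain and Bounded Versions}\label{sec:crit}

From here on, $X$ has a density $f$ on $\R^d$, and $K(x,y)=\phi_h(y-x)$, where $\phi_h$ is the $N(0,h^2I)$ density. We write $f_h=f*\phi_h$.

The plain criterion has no minimizer. Indeed, $\hnu_h\le n-1$ while $\ell(h)\ge n\log\{\phi_h(0)/n\}$, so $\AIC(h)\to-\infty$ as $h\to0$ for every $p$. The drift toward small bandwidths is not confined to extreme values of $h$.

\begin{proposition}\label{prop:plain}
Let $d=1$ and $f(x)=\{2(e+|x|)\log^2(e+|x|)\}^{-1}$. For every $p>0$, every $\eps>0$, and all large $n$,
\[
\E\,\AIC(h/2)<\E\,\AIC(h)\qquad\text{whenever } n^{-1+\eps}\le h\le n^{-\eps}.
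\]
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:plain}.
\end{proof}

The cause is that an isolated observation is charged for one parameter, whereas its log-likelihood keeps growing as $h$ shrinks. To remove this effect, note that minimizing $\AIC(h)$ amounts to minimizing $\sup_g\{\AIC(h)-\AIC(g)\}$, in which the likelihood enters only through ratios. We replace the logarithm of each ratio by
\begin{equation}\label{eq:Psi}
\Psi(s)=\frac{s-1}{\{(1+s^4)/2\}^{1/4}},\qquad s\ge0 .
\end{equation}
This function is increasing, satisfies $\Psi(1/s)=-\Psi(s)$, and equals $\log s+O(|s-1|^3)$ near $s=1$. Its values lie between $-\tau$ and $\tau$, where $\tau=2^{1/4}$. The \emph{bounded AIC} is
\begin{equation}\label{eq:baic}
\BAIC(h)=\sup_{g>0}A(h,g),\qquad
A(h,g)=p(\hnu_h-\hnu_g)+\sum_{i=1}^n\Psi\!\left(\frac{\hf_g(X_i)}{\hf_h(X_i)}\right).
\end{equation}
We let $\hh$ be any measurable choice with $\BAIC(\hh)\le\inf_{h>0}\BAIC(h)+1$. Such a choice exists because the criterion is bounded and continuous. The penalty factor we recommend is
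\[
p_0=\frac{\phi_h(0)}{\int\phi_h^2}=2^{d/2}.
\]

\begin{remark}
The function \eqref{eq:Psi} was chosen so that $1<\tau<p_0$. The second inequality makes an isolated observation cost more than it can gain. The first is necessary for a bound of the form $\Psi(s)\le s-1-c(\sqrt s-1)^2$ with $c>0$, through which the criterion detects oversmoothing. The EDoF of \citet{MP} also counts an isolated observation as one parameter, but the leave-one-out expansion assigns it the factor $1$, which leaves no room for $\tau$. Our construction thus relies on the particular definition \eqref{eq:edof}.
\end{remark}

\section{An Oracle Inequality for Every Density}\label{sec:oracle}

\begin{theorem}\label{th:oracle}
Let $p\ge p_0$. There is a constant $C$, depending only on $d$ and $p$, such that for every density $f$ on $\R^d$ and every $n\ge2$,
\[
\E H^2(f,\hf_{\hh})\le C\inf_{h>0}\E H^2(f,\hf_h).
\]
\end{theorem}
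\begin{proof}
Given in Appendix~\ref{app:oracle}.
\end{proof}

In particular, $\hf_{\hh}$ is consistent in Hellinger distance, and hence in $L_1$, for every density. Over any class of densities, it attains whatever Hellinger rate the Gaussian KDE can attain with knowledge of $f$.

The proof rests on four lemmas, which are valid for all $f$, $n\ge2$ and $p\ge p_0$, and are proved in Appendices~\ref{app:bias}--\ref{app:unif}. The letters $c$ and $C$ denote positive constants depending only on $d$ and $p$, which may change from line to line. Define the scaled loss, risk and bias by
\[
L(h)=nH^2(f,\hf_h),\qquad R(h)=\E L(h),\qquad B(h)=nH^2(f,f_h),
\]
and put
\[
N(h)=n\int\min\Big\{f(y),\frac{\phi_h(0)}{n-1}\Big\}dy,\qquad \Lambda(h)=B(h)+N(h).
\]
The function $N$ is nonincreasing. The first two lemmas say that $B$ is nearly nondecreasing, and that $\Lambda$ gives the exact order of the risk.

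\begin{lemma}\label{lem:bias}
If $0<g\le2h$, then $B(g)\le CB(h)$.
\end{lemma}

\begin{lemma}\label{lem:risk}
For all $h>0$, we have $c\Lambda(h)\le R(h)\le C\Lambda(h)$, $\E\hta_h\le2\Lambda(h)$, and $cn^{1/6}\le\Lambda(h)\le3n$.
\end{lemma}

To analyze \eqref{eq:baic}, we compare each estimate with the true density. Let
\[
Y_k(h)=\sum_{i=1}^n\Psi^k\!\left(\frac{n\hf_h(X_i)}{(n-1)f(X_i)}\right),\qquad
\Gamma(h)=\E\{p\,\hta_h-Y_1(h)\}.
\]
Then $A(h,g)$ behaves like $\Gamma(h)-\Gamma(g)$. The next lemma is the central step: $\Gamma$ is large at every bandwidth whose risk is far from the smallest.

\begin{lemma}\label{lem:key}
For all $g,h>0$, we have $c\Lambda(g)-C\Lambda(h)\le\Gamma(g)\le C\Lambda(g)$ and $\E Y_2(g)\le C\Lambda(g)$.
\end{lemma}

Finally, the random fluctuations are uniformly of smaller order than $\Lambda$.

\begin{lemma}\label{lem:unif}
Fix $h_*>0$, let $J=[n^{-4}h_*,n^4h_*]$, and define
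\[
\xi=\max_{Y\in\{Y_1,Y_2,Y_4,\hta,L\}}\ \sup_{h\in J}\frac{\{Y(h)-\E Y(h)\}^2}{\Lambda(h)} .
\]
Then $\E\xi\le Cn^{1/12}\log n$.
\end{lemma}

\section{The Optimal Penalty Factor}\label{sec:factor}

Akaike's argument is a quadratic approximation. It can be expected to give the exact constant when most of the error arises where the ratio $\hf_h/f$ is close to one. Two conditions ensure this.
\begin{itemize}
\item[C1:] \emph{Small relative bias}. For every $\eps>0$, as $h\to0$,
\[
\int_{\{|f_h-f|>\eps f\}}(\sqrt{f_h}-\sqrt f)^2=o\{H^2(f,f_h)\}.
\]
\item[C2:] \emph{Light tails}. The volume $v(t)$ of $\{f>t\}$ is slowly varying as $t\to0$.
\end{itemize}

\begin{lemma}\label{lem:suff}
Condition C1 holds if $f>0$ and $\log f$ is uniformly continuous. It also holds if $u=\sqrt f$ lies in the Sobolev space $W^{2,2}(\R^d)$ and $\int_{\{u>0\}}|\nabla u|^4/u^2<\infty$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:suff}.
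\end{proof}

Condition C2 holds if the support has finite volume, or if $v(t)$ is asymptotic to a multiple of a power of $\log(1/t)$. Thus C1 and C2 cover all finite normal mixtures, as well as the logistic and Laplace densities. They do not prescribe the order of the bias, and they do not require $f$ to be differentiable or bounded away from zero.

\begin{theorem}\label{th:eff}
Assume C1 and C2, let $p\ge p_0$, and let $n\to\infty$.
\begin{itemize}
\item[(i)] Along every sequence $h=h_n$ with $R(h)=o(n)$, up to errors $o\{\Lambda(h)\}$,
\[
\E\hnu_h=\frac{N(h)}{p_0},\qquad R(h)=B(h)+\frac{\E\hnu_h}{4},\qquad \Gamma(h)=2R(h)+(p-p_0)\E\hnu_h .
\]
\item[(ii)] Let $R_p=B+\{1+2(p-p_0)\}N/(4p_0)$. Then $R_p(\hh)/\inf_hR_p(h)\to1$ in probability.
\item[(iii)] If $p=p_0$, then
\[
\frac{\E H^2(f,\hf_{\hh})}{\inf_{h>0}\E H^2(f,\hf_h)}\to1,\qquad\text{and}\qquad
\frac{H^2(f,\hf_{\hh})}{\inf_{h>0}H^2(f,\hf_h)}\to1\ \text{ in probability}.
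\]
\end{itemize}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:eff}.
\end{proof}

In one dimension, the price of an effective parameter is therefore $\sqrt2$. This is close to the value $p\approx1.5$ that \citet{GVT} obtained numerically for two mixtures, using Kullback--Leibler loss and boundary-corrected kernels.

\section{Explicit Calculations: Normal Data}\label{sec:normal}

Let $d=1$, let $f$ be normal with variance $\sigma^2$, and put $x=h/\sigma$. If $x\to0$ and $nx\to\infty$, direct calculation gives
\[
B(h)=2n\left\{1-\Big(\frac{2\sqrt{1+x^2}}{2+x^2}\Big)^{1/2}\right\}\sim\frac{nx^4}{8},\qquad
N(h)\sim\frac2x\sqrt{\frac{\log(nx)}{\pi}} .
\]
Put $k_p=1+2(p-\sqrt2)$. Minimizing $R_p$ and applying Theorem~\ref{th:eff}(ii), we find that, in probability,
\[
\hh\sim k_p^{1/5}\Big(\frac{2\log n}{5\pi}\Big)^{1/10}\sigma n^{-1/5}.
\]
The risk at this bandwidth is asymptotically $(k_p^{4/5}+4k_p^{-1/5})/5$ times the optimum. Every $p>\sqrt2$ is thus inefficient, although $p=1.5$ loses only about $0.2\%$.

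At such bandwidths, $\E\hnu_h\sim x^{-1}\{2\log(nx)/\pi\}^{1/2}$, whereas \citet{GVT} show that $\nu=x^{-2}$. The two versions of the EDoF have different orders of magnitude. The oracle version underlies their $n^{-1/6}$ normal scale rule, which they observe to oversmooth, while the empirical version governs the Hellinger error.

\section{Discussion}

The empirical EDoF measures the Hellinger sampling error of any nonnegative kernel estimate. For the Gaussian kernel it is also a valid Akaike penalty, once the likelihood ratios are bounded. The single factor $2^{d/2}$ is large enough to prevent overfitting for every density, and is exactly right for regular ones.

The constant in Theorem~\ref{th:oracle} depends on the dimension and we have not evaluated it, whereas that of \citet{BMM} is explicit. We do not claim the factor one for densities with jumps or polynomial tails, and we make no claim about Kullback--Leibler risk. Only Theorem~\ref{th:edof} covers generalized kernels. An extension to bandwidth matrices would need a new argument, because Lemma~\ref{lem:key} uses the ordering of scalar bandwidths. The rule has not yet been studied numerically.

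\appendix
\section{Appendix}

We use the Efron--Stein inequality in the following form \citep[Ch.~3]{BLM}. If $F$ is a square integrable function of independent variables, and $F_i$ does not depend on the $i$th of them, then $\V(F)\le\sum_i\E(F-F_i)^2$. We also use that $H$ is a metric, that $H^2$ is convex, and that neither $H^2$ nor the $\chi^2$ divergence increases when both arguments are convolved with the same density.

\subsection{Proof of Theorem~\ref{th:edof}}\label{app:edof}

Fix $y$ with $0<\mu=f_K(y)<\infty$; other points contribute nothing. Write $K_i=K(X_i,y)$, $S=\sum_iK_i$, $Q=\sum_iK_i^2$ and $V=n^{-1}\sum_i(K_i-\hf)^2$, so that $\hta=\int Q/S$ and $\hnu=\int V/\hf$. The subscript $-i$ marks a quantity computed from the sample without $X_i$. Since $\hf-\hf_{-i}=(K_i-\hf)/(n-1)$, the difference $d_i=\hf^{1/2}-\hf_{-i}^{1/2}$ satisfies
\begin{equation}\label{eq:di}
|d_i|\le\frac{|K_i-\hf|}{(n-1)\hf^{1/2}},\qquad \sum_id_i^2\le\frac{n}{(n-1)^2}\frac{V}{\hf}.
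\end{equation}

(i) Put $\Delta=(\hf^{1/2}-\mu^{1/2})^2$. Then
\[
\E\Delta=2\mu^{1/2}(\mu^{1/2}-\E\hf^{1/2})\le2\{\mu-(\E\hf^{1/2})^2\}=2\V(\hf^{1/2}).
\]
Efron--Stein, \eqref{eq:di} and integration over $y$ give the upper bound.

For the lower bound, let primes refer to an independent sample. Exchanging $X_i$ with $X_i'$ leaves $\hf+\hf'$ unchanged, so the cross terms vanish in the equality below. Applying Jensen's inequality to the primed sample then gives
\[
4\E\Delta\ge2\E\big(\hf^{1/2}-\hf'^{\,1/2}\big)^2\ge\E\frac{(\hf-\hf')^2}{\hf+\hf'}
=\E\frac{\sum_i(K_i-K_i')^2}{n^2(\hf+\hf')}\ge\E\frac{\sum_i(K_i-\mu)^2}{n^2(\hf+\mu)}\ge\frac1n\E\frac{V}{\hf+\mu}.
\]
If $\hf\ge\mu/2$, then $V/\hf\le3V/(\hf+\mu)$. Otherwise $V/\hf\le n\hf\le6n\Delta$. Hence $\E(V/\hf)\le18n\E\Delta$, and we integrate over $y$.

(ii) We have $\hta-\hta_{-i}=\alpha_i-\beta_i$, where $\alpha_i=\int K_i^2/S$ and $\beta_i=\int K_iQ_{-i}/(SS_{-i})$. Both lie in $[0,1]$, because $Q_{-i}\le S_{-i}^2$. The integrand of $\beta_i$ is at most $2K_iQ/S^2$ if $K_i\le S/2$, and at most $K_i^2/S$ otherwise. So $\sum_i(\alpha_i-\beta_i)^2\le\sum_i(\alpha_i+\beta_i)\le4\hta$, and Efron--Stein gives the first bound.

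Next, with $e=\hf^{1/2}-u^{1/2}$, we have $L-nH^2(u,\hf_{-i})=2n\int ed_i-n\int d_i^2$. By \eqref{eq:di} and Cauchy--Schwarz with the weight $K_i+\hf$, which has integral 2,
\[
\sum_i\Big(2n\int ed_i\Big)^2\le\frac{8n^2}{(n-1)^2}\int e^2\sum_i\frac{K_i+\hf}{\hf}\le64L .
\]
Also $n\int d_i^2\le n\int|\hf-\hf_{-i}|\le2$ and $\sum_in\int d_i^2\le4\hnu$. Efron--Stein gives the second bound.

(iii) Let $M(x)=\E e^{-xK_1}$ and $w=-M''/M'$. From $1/S=\int_0^\infty e^{-xS}dx$ we get
\[
\E(Q/S)=n\int_0^\infty M''M^{n-1}dx=\int_0^\infty w\;d(1-M^n).
\]
Since $-M'$ is log-convex, $w$ is nonincreasing, and $w(0+)=\E K_1^2/\E K_1$. For each $x>0$, $1-M^n(x)$ increases to $1$ with $n$. Hence $\E(Q/S)$ increases to $w(0+)$, and monotone convergence in $y$ completes the proof.\qed

\subsection{Notation and Preliminary Facts}

\paragraph{The function $\Psi$.} Differentiation gives
\[
\Psi'(s)=\frac{\tau(1+s^3)}{(1+s^4)^{5/4}},\qquad \Psi''(s)=\frac{\tau s^2(3-5s-2s^4)}{(1+s^4)^{9/4}} .
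\]
Thus $\Psi'(1)=1$ and $\Psi''(1)=-1$. Moreover, $\Psi$ is convex on some $[0,s_1]$ with $s_1<1$, and strictly concave afterwards. The tangent at any $s_0\ge1$ has intercept at least $-1>\Psi(0)$, so it lies above the whole graph:
\begin{equation}\label{eq:tangent}
\Psi(s)\le\Psi(s_0)+\Psi'(s_0)(s-s_0),\qquad 0<\Psi'(s_0)\le1 .
\end{equation}
For $s_0=1$, equality holds only at $s=1$. Considering $s\to1$ and $s\to\infty$, we obtain
\begin{equation}\label{eq:gap}
c(\sqrt s-1)^2\le s-1-\Psi(s)\le C(\sqrt s-1)^2,\qquad s\ge0 .
\end{equation}
The function $\psi(x)=\Psi(e^x)$ is odd, has bounded derivatives of all orders, and satisfies $|\psi(x)|\ge c\min(|x|,1)$. It follows that
\[
|\psi(x+z)-\psi(x)-\psi(z)|\le C|\psi(x)\psi(z)|\{|\psi(x)|+|\psi(z)|\}.
\]
Indeed, if $|x|,|z|\le1$, write the left side as $|\int_0^x\int_0^z\psi''(s+s')ds\,ds'|$ and use $\psi''(0)=0$. Otherwise the left side is at most $C\min(|x|,|z|,1)$. Summing over the observations and using Cauchy--Schwarz,
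\begin{equation}\label{eq:add}
\big|A(h,g)-\{p\hta_h-Y_1(h)\}+\{p\hta_g-Y_1(g)\}\big|\le C\{Y_2(g)Y_4(h)+Y_4(g)Y_2(h)\}^{1/2}.
\end{equation}
Note also that $Y_4\le\tau^2Y_2$.

\paragraph{Local variables.} Fix $h$. Put $m=n-1$, $t=\phi_h(0)/m$, and
\[
\lambda=n(\sqrt{f_h}-\sqrt f)^2+n\min(f,t),\qquad\text{so that}\quad\Lambda=\int\lambda .
\]
At a point $y$ with $f(y)>0$, define
\[
a=\frac{t}{f(y)},\qquad Z_j=\frac{\phi_h(y-X_j)}{mf(y)}\in(0,a],\qquad r=\sum_{j=1}^mZ_j,\qquad \mu_k=\frac{f_{h/\sqrt k}(y)}{f(y)} .
\]
Here $1/a$ is roughly the expected number of observations within a bandwidth of $y$. Integrals containing these variables are taken over $\{f>0\}$. Conditioning on $X_n=y$ gives
\[
\E Y_k=n\int f\,\E\Psi^k(r+a),\qquad\text{while}\qquad N=n\int f\min(a,1).
\]
The identity $\phi_h^k=\phi_h(0)^{k-1}k^{-d/2}\phi_{h/\sqrt k}$ gives
\begin{equation}\label{eq:mom}
m\E Z_1^k=a^{k-1}k^{-d/2}\mu_k,\qquad \E r=\mu_1,\qquad \sigma^2:=\V(r)=\frac{a\mu_2}{p_0}-\frac{\mu_1^2}{m}.
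\end{equation}
With $Q$ and $S$ as in Appendix~\ref{app:edof}, we have $p_0\E(Q/S)=nf\Pi$, where $\Pi=p_0m\E\{Z_n^2/(r+Z_n)\}$. Hence $p_0\E\hta\ge n\int f\Pi$. Put $\gamma=(2/3)^{d/2}$ and $z_0=\E Z_1^3/\E Z_1^2=a\gamma\mu_3/\mu_2$, which is at most $a$. Jensen's inequality, first in $Z_n$ under the weight $Z_n^2$ and then in $r$, yields
\begin{equation}\label{eq:Pi}
\Pi\ge a\mu_2\,\E\frac1{r+z_0}\ge\frac{a\mu_2}{\mu_1+a}.
\end{equation}
In the other direction, $Q/S\le\min\{S,\phi_h(0)\}$ and $f_h\le2f+2(\sqrt{f_h}-\sqrt f)^2$, so at every $y$
\begin{equation}\label{eq:QS}
\E(Q/S)\le n\min(f_h,t)\le2\lambda .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:plain}}\label{app:plain}

Take any sequence $h=h_n$ in the stated range, and put $\delta=1/\log(1/t)$, which is of order $1/\log n$. Since $\log f$ is Lipschitz, $f_h/f=1+O(h)$ uniformly. Since $P(|X|>x)=1/\log(e+x)$, we have $P\{f(X)<s\}\sim1/\log(1/s)$ as $s\to0$. Therefore $P\{a(X)>x\}\sim\delta$ for each fixed $x>0$. Integrating over $x\in(0,1)$, with dominated convergence on $x>\sqrt t$, gives $\int f\min(a,1)\sim\delta$. Consequently, if $|G(a)|\le C\min(a,1)$ and $G$ has a limit at infinity, then $\int fG(a)=\{G(\infty)+o(1)\}\delta$.

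By symmetry, $1=n\E\{Z_n/(r+Z_n)\}\ge\mu_1\E\{1/(r+a)\}$. Jensen's inequality now gives
\[
\log\max(\mu_1,a)\le\E\log(r+a)\le\log(\mu_1+a).
\]
Halving $h$ doubles $a$, so
\[
\E\ell(h/2)-\E\ell(h)\ge n\int f\log\frac{\max(1,2a)}{1+a}-O(nh)=\{\log2+o(1)\}n\delta .
\]
By \eqref{eq:QS}, $\E\hta_{h/2}\le\{1+o(1)\}n\delta$. Conditioning on $X_n=x$ and using Jensen's inequality,
\[
\E\hta_h\ge n\int f(x)\int\frac{\phi_1(z)\,dz}{1+e^{z^2/2}f_h(x+hz)/\{a(x)f(x)\}}\,dx .
\]
Since $f_h(x+hz)\le Ce^{C|z|}f(x)$, the inner integral tends to 1 uniformly as $a(x)\to\infty$. So $\E\hta_h\ge\{1-o(1)\}n\delta$. Halving $h$ thus increases the mean penalty by only $o(n\delta)$.\qed

\subsection{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

By scaling, take $h=1$. Put $e=\sqrt{f_1}-\sqrt f$ and $b=\int e^2$. Contraction under convolution and the triangle inequality give $H^2(f,f_{\sqrt k})\le k^2b$ for $k=1,2,\ldots$. Let $w$ be the density proportional to $\sum_{k\ge1}k^{-4}\phi_{\sqrt k}$, and let $F=w*(f+f_1)/2$. By convexity, $H^2(F,f_1)\le Cb$. The term $k=\lceil1+|x|^2\rceil$ shows that $w(x)\ge c(1+|x|)^{-d-8}$.

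Let $u=f_1*\phi_g$. Then $u-f_1=\zeta_g*(f_1-f)$, where $\zeta_g$ has Fourier transform
\[
e^{-|\omega|^2/2}\,\frac{1-e^{-g^2|\omega|^2/2}}{1-e^{-|\omega|^2/2}} .
\]
The singularity at the origin is removable, and for $0<g\le2$ these functions form a bounded set in the Schwartz space. Hence $|\zeta_g|\le Cw$. Cauchy--Schwarz gives, with $\alpha=C(w*e^2)^{1/2}$,
\[
|u-f_1|\le\alpha\sqrt F\le\alpha\sqrt{f_1}+\alpha|\sqrt F-\sqrt{f_1}| .
\]
Put $x=|\sqrt u-\sqrt{f_1}|$, and multiply by $x/(\sqrt u+\sqrt{f_1})\le1$. This gives $x^2\le\alpha x+\alpha|\sqrt F-\sqrt{f_1}|$, and so $x^2\le2\alpha^2+(\sqrt F-\sqrt{f_1})^2$. Integrating, $H^2(u,f_1)\le Cb$. Finally,
\[
H(f,f_g)\le H(f,f_1)+H(f_1,u)+H(f_1*\phi_g,f*\phi_g)\le C\sqrt b.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:risk}}

Clearly $\Lambda\le3n$, and \eqref{eq:QS} gives $\E\hta\le2\Lambda$. Let $\tilde f$ be the KDE from either $n$ or $m$ observations. Then $\E(\tilde f^{1/2}-f_h^{1/2})^2\le\min\{2f_h,\V(\tilde f)/f_h\}\le2\min(f_h,t)$. By \eqref{eq:QS},
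\begin{equation}\label{eq:point}
n\E(\tilde f^{1/2}-f^{1/2})^2\le10\lambda
\end{equation}
at every point. In particular, $R\le10\Lambda$.

Let $\varphi$ be the characteristic function of $f$. Then
\begin{equation}\label{eq:char}
|\varphi(\omega)|(1-e^{-h^2|\omega|^2/2})\le\int|f-f_h|\le2H(f,f_h).
\end{equation}
We use $|\varphi|^2\le|\varphi|^{2/5}$ in Plancherel's formula. Since $|\omega|^{-4/5}$ is integrable near the origin, \eqref{eq:char} gives $\int f_h^2\le C\phi_h(0)(B/n)^{1/5}$. By \eqref{eq:QS} and Jensen's inequality,
\[
2\Lambda\ge n\int\frac{tf_h}{t+f_h}\ge\frac{nt}{t+\int f_h^2}\ge\frac1{1/n+C(\Lambda/n)^{1/5}} .
\]
Hence $\Lambda\ge cn^{1/6}$.

For $0<\eta<1$, let $E_\eta=\{f>0,\ \max_{k\le3}|\mu_k-1|>\eta\}$. Markov's inequality and Lemma~\ref{lem:bias} give
\begin{equation}\label{eq:bad}
n\int_{E_\eta}f\le C\eta^{-2}\sum_{k\le3}B(h/\sqrt k)\le C\eta^{-2}B(h).
\end{equation}
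Outside $E_{1/2}$, \eqref{eq:Pi} gives $\Pi\ge\min(a,1)/5$. So $N\le5p_0\E\hta+CB$. Convexity gives $B\le R$, and Theorem~\ref{th:edof}(i) then gives $\E\hnu\le36(R+B)\le72R$. Thus $\Lambda\le C(R+1)$.

Since $\Lambda\ge cn^{1/6}$, this implies $\Lambda\le CR$ for $n\ge n_0(d)$. By convexity, $\E H^2(f,\hf_h)$ is nonincreasing in $n$. For $n<n_0$ we therefore have $R\ge c$ and $\Lambda\le3n_0$, so again $\Lambda\le CR$.\qed

\subsection{Proof of Lemma~\ref{lem:key}}

\paragraph{Step 1: upper bounds and oversmoothing.} Put $W=\min(1,|r-1|+a)$. By \eqref{eq:point}, $nf\E(\sqrt r-1)^2\le10\lambda$, and so
\begin{equation}\label{eq:W}
nf\E\Psi^2(r+a)\le Cnf\E W^2\le C\lambda .
\end{equation}
Hence $\E Y_2\le C\Lambda$. Next, $0\le\Psi(r+a)-\Psi(r)\le C\min(a,1)$, and $\E(\sqrt r-1)^2\ge(\sqrt{\mu_1}-1)^2$. With \eqref{eq:gap}, these give
\begin{equation}\label{eq:Y1}
-C\lambda\le nf\E\Psi(r+a)-n(f_h-f)\le Cn\min(f,t)-cn(\sqrt{f_h}-\sqrt f)^2 .
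\end{equation}
This remains true where $f=0$, if the term containing $\Psi$ is read as zero. Integrating, and using $0\le\E\hta\le2\Lambda$, we get
\begin{equation}\label{eq:over}
cB-CN\le\Gamma\le C\Lambda .
\end{equation}

\paragraph{Step 2: undersmoothing.} We claim that, for a small $\eta$ depending only on $d$,
\begin{equation}\label{eq:claim}
\E\Psi(r+a)-\Pi\le\mu_1-1-c\min(a,1)+C\,1_{E_\eta}+C/n\qquad\text{on }\{f>0\}.
\end{equation}
On $E_\eta$ this holds because $\Psi\le\tau$ and $\Pi\ge0$. Where $ma<1/\eta$, it holds because $\E\Psi(r+a)\le\mu_1-1+a$. Consider any other point, and put $\kappa=m\E Z_1^3$. By \eqref{eq:mom}, each of the ratios
\[
\mu_1,\qquad\mu_2,\qquad\frac{p_0\sigma^2}{a},\qquad\frac{\kappa}{\sigma^2a\gamma},\qquad\frac{z_0}{a\gamma}
\]
is then $1+O(\eta)$, with constants depending only on $d$.

We need the classical two-point quadrature bound for an inverse moment. Let $z>0$, $w=\mu_1+z$ and $U=1-x(r-\mu_1)$. The third central moment of $r$ is at most $\kappa$, so
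\[
\E\{(r+z)U^2\}\le w-2x\sigma^2+x^2(w\sigma^2+\kappa).
\]
Minimize over $x$, and use $1=(\E U)^2\le\E\{(r+z)U^2\}\,\E\{1/(r+z)\}$. This gives
\begin{equation}\label{eq:quad}
\E\frac1{r+z}\ge\Big(w-\frac{\sigma^2}{w+\kappa/\sigma^2}\Big)^{-1}\ge\frac1w+\frac{\sigma^2}{w^2(w+\kappa/\sigma^2)} .
\end{equation}

\emph{Small $a$.} We have $2(\sqrt s-1)^2\ge(s+1)-4+4/(s+1)$. For $a\le1$, \eqref{eq:quad} with $z=a+1$ and the inequality $w+4/w\ge4$ therefore give $\E(\sqrt{r+a}-1)^2\ge ca$. By \eqref{eq:gap},
\[
\E\Psi(r+a)\le\mu_1-1+(1-c_1)a,
\]
where $c_1\in(0,1)$ is the same for all sufficiently small $\eta$. By \eqref{eq:Pi}, $\Pi\ge a(1-2\eta-a)$. Thus \eqref{eq:claim} holds for $a\le a_0:=c_1/4$, provided that $\eta\le c_1/8$.

\emph{Remaining $a$.} Define
\[
D(a)=1+\gamma a-\frac{a/p_0}{1+2\gamma a},\qquad M(a)=\Big\{\frac{1+(1+a)^4}{2}\Big\}^{1/4},
\]
so that $\Psi(1+a)=a/M(a)$. Since $p_0\gamma>1$, we have $D(a)\ge1/2+\gamma a$. Hence \eqref{eq:Pi} and \eqref{eq:quad}, with $z=z_0$, give $\Pi\ge a/D(a)-C\eta$.

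We check that $D(a)<M(a)$ for all $a>0$, using $M(a)\ge\max\{1+a/2,(1+a)/\tau\}$. For $a\le1/2$,
\[
D(a)\le1+a\Big\{\gamma-\frac1{p_0(1+\gamma)}\Big\}<1+\frac a2 .
\]
Indeed, the braces are less than $0.43$, $0.37$ and $0.32$ for $d=1,2,3$, and less than $\gamma\le4/9$ for $d\ge4$. In particular, $D(1/2)<5/4<3/(2\tau)$. Since $D'\le\gamma<0.82<1/\tau$, it follows that $D(a)<(1+a)/\tau$ for $a\ge1/2$.

As $a\to\infty$, $a/D(a)-a/M(a)\to1/\gamma-\tau>0$. So this difference is at least some $c_2>0$ on $[a_0,\infty)$, with $c_2$ independent of $\eta$. By \eqref{eq:tangent} with $s_0=1+a$,
\[
\E\Psi(r+a)\le\Psi(1+a)+\mu_1-1+\eta\le\Pi+\mu_1-1-c_2+C\eta .
\]
Taking $\eta$ small completes the proof of \eqref{eq:claim}.

Multiply \eqref{eq:claim} by $nf$ and integrate. Using \eqref{eq:bad}, $p\ge p_0$ and $\int f(\mu_1-1)\le0$, we obtain
\begin{equation}\label{eq:under}
\Gamma\ge cN-C(B+1).
\end{equation}

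\paragraph{Step 3: conclusion.} If $g\ge h$, then $N(g)\le N(h)$, and we apply \eqref{eq:over} at $g$. If $g<h$, then $B(g)+1\le C\Lambda(h)$ by Lemmas~\ref{lem:bias} and~\ref{lem:risk}, and we apply \eqref{eq:under} at $g$. In both cases, $\Gamma(g)\ge c\Lambda(g)-C\Lambda(h)$.\qed

\subsection{Proof of Lemma~\ref{lem:unif}}\label{app:unif}

\paragraph{Step 1: variances.} We show that each of the five statistics has variance at most $C\Lambda(h)$. For $\hta$ and $L$, this follows from Theorem~\ref{th:edof}(ii) and Lemma~\ref{lem:risk}.

For $Y_k$, put $\chi=\Psi^k$. The functions $\chi(s)$, $(1+s)\chi'(s)$ and $\chi''(s)$ are bounded, and $\chi(1)=0$. Let $U_i$ be the $i$th summand of $Y_k$, let $\bar U_i$ be its mean given the other observations, and put $G_i=U_i-\bar U_i$. A superscript $(j)$ indicates that the kernel centered at $X_j$ has been deleted, without renormalizing.

Each of $G_1$ and $G_1^{(2)}$ has mean zero given all observations but $X_1$, and $G_1^{(2)}$ does not involve $X_2$. As in the leave-one-out argument of \citet{RW}, it follows that
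\[
\E G_1G_2=\E(G_1-G_1^{(2)})(G_2-G_2^{(1)})\le\E(U_1-U_1^{(2)})^2 .
\]
With $s=r+a$ and $j\le m$, we have $Z_j\le s/2$, so $|\chi(s)-\chi(s-Z_j)|\le CZ_j/(1+s)$. Also $\sum_{j\le m}Z_j^2/(1+s)^2\le ar/(1+s)^2\le\min(a,1)$. With \eqref{eq:W}, these give
\[
\V\Big(\sum_iG_i\Big)\le n\E U_n^2+n\sum_{j\le m}\E(U_n-U_n^{(j)})^2\le C\Lambda .
\]
Next, $\bar U_n=\int f\chi(r+a)$. On the interval $[r+a-Z_j,r+a]\subset[r,r+a]$ we have $|\chi'-\chi'(1)|\le CW$. Setting $W=1$ where $f=0$, we obtain
\[
\big|m(\bar U_n-\bar U_n^{(j)})-\chi'(1)\big|\le C\int\phi_h(y-X_j)W(y)dy .
\]
Let $\tilde f$ be the KDE from $X_1,\ldots,X_m$. Efron--Stein and Jensen's inequality give
\[
m^2\V(\bar U_n)\le Cm\E\int\tilde fW^2\le Cm\E\Big\{\int fW^2+H^2(f,\tilde f)\Big\}\le C\Lambda ,
\]
by \eqref{eq:point} and \eqref{eq:W}. Since $\V(\sum_i\bar U_i)\le n^2\V(\bar U_n)$, we conclude that $\V(Y_k)\le C\Lambda$.

\paragraph{Step 2: smoothness.} Let $\partial$ denote differentiation in $\log h$. Put $q_j=|y-X_j|^2/h^2$ and $q=\min_jq_j$. For each $l\ge1$, $\partial^l\phi_h(y-X_j)$ is $\phi_h(y-X_j)$ times a polynomial of degree $l$ in $q_j$. Treating the terms with $q_j\le q+4\log n$ separately from the rest, we get
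\[
\frac{|\partial^lS|}{S}\le C_l\frac{\sum_j(1+q_j)^le^{-q_j/2}}{\sum_je^{-q_j/2}}\le C_l(q+\log n)^l .
\]
The same bound holds for $|\partial^lQ|/Q$, and hence for $|\partial^l\log S|$ and $|\partial^l\log Q|$.

At $y=X_i$ we have $q=0$, so $|\partial^lY_k|\le C_ln\log^ln$. For the other two statistics, note that
\[
|\partial^l(Q/S)|\le C_l(q+\log n)^lS,\qquad|\partial^l\sqrt S|\le C_l(q+\log n)^l\sqrt S,
\]
and that $\int(q+\log n)^lS\le C_ln\log^ln$ for every $l$, because $q\le q_j$. These bounds justify differentiating $\hta=\int Q/S$ and $L=2n-2\int\sqrt{nfS}$ under the integral sign. Using Cauchy--Schwarz for $L$, we find that all five statistics satisfy $|\partial^lY|\le C_ln\log^ln$.

\paragraph{Step 3: interpolation.} On an interval $I$ of length $\delta$, Taylor's formula and the equivalence of norms on polynomials of degree at most 12 give, for smooth $F$,
\[
\sup_IF^2\le C\delta^{-1}\int_IF^2+C\delta^{26}\sup_I|F^{(13)}|^2 .
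\]
Apply this to $F=Y-\E Y$, as a function of $\log h$, with $\delta=n^{-1/12}/2$. By Step 2, the last term is at most $C$. By Lemma~\ref{lem:bias} and the definition of $N$, we have $\sup_I\Lambda\le C\inf_I\Lambda$, and also $\Lambda\ge c$. Step 1 therefore gives $\E\sup_I(F^2/\Lambda)\le C$. At most $Cn^{1/12}\log n$ such intervals cover $\log J$.\qed

\subsection{Proof of Theorem~\ref{th:oracle}}\label{app:oracle}

Fix any $h_*>0$, take $J$ and $\xi$ from Lemma~\ref{lem:unif}, and put $\Omega=\Lambda(h_*)+\xi$. Lemmas~\ref{lem:risk} and~\ref{lem:unif} give $\Omega\ge c$ and $\E\Omega\le C\Lambda(h_*)$. We claim that, for all $g>0$,
\begin{equation}\label{eq:master}
A(h_*,g)\le C\Omega-c\Lambda(g),\qquad L(g)\le C\{\Lambda(g)+\Omega\}.
\end{equation}

For $g\in J$, each of the five statistics is within $\{\xi\Lambda(g)\}^{1/2}$ of its mean. So $L(g)$, $\hta_g$ and $Y_2(g)$ are at most $C\{\Lambda(g)+\xi\}$. By \eqref{eq:add} and Lemma~\ref{lem:key},
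\[
A(h_*,g)\le\Gamma(h_*)-\Gamma(g)+C\sqrt{\Omega\Lambda(g)}+C\Omega\le C\Omega-c\Lambda(g).
\]

Now suppose that $g$ is not in the interior of $J$. The Hellinger affinity of any translates of $\phi_g$ and $\phi_{h_*}$ is at most $\{2gh_*/(g^2+h_*^2)\}^{d/2}\le\sqrt2/n^2$. Summing over pairs of observations gives $\int(\hf_g\hf_{h_*})^{1/2}\le\sqrt2/n$. Hence $H^2(\hf_g,\hf_{h_*})\ge1/2$, and so
\begin{equation}\label{eq:sep}
L(g)+L(h_*)\ge n/4,\qquad\Lambda(g)+\Lambda(h_*)\ge cn .
\end{equation}
Since $L\le2n$, the second part of \eqref{eq:master} follows.

For the first part, let $g_0$ be the endpoint of $J$ on the same side as $g$. For every $h$, $\phi_h(0)/n\le\hf_h(X_i)\le\phi_h(0)$. So the ratios appearing in $A(h_*,g)$ and $A(h_*,g_0)$ are either all at least $n^3$ or all at most $n^{-3}$, and the two sums differ by at most $C$. Also, $\hnu_h$ is nonincreasing in $h$, being the average $\chi^2$ divergence of $\phi_h(\cdot-X_i)$ from $\hf_h$. Hence $\hnu_{g_0}-\hnu_g\le\hnu_{h_*}\le C\Omega$. By \eqref{eq:sep} at $g_0$,
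\[
A(h_*,g)\le A(h_*,g_0)+C\Omega\le C\Omega-c\Lambda(g_0)\le C\Omega-cn .
\]
As $\Lambda(g)\le3n$, this proves \eqref{eq:master}.

Since $A$ is antisymmetric,
\begin{equation}\label{eq:chain}
c\Lambda(\hh)-C\Omega\le-A(h_*,\hh)\le\BAIC(\hh)\le\BAIC(h_*)+1\le C\Omega .
\end{equation}
Thus $\Lambda(\hh)\le C\Omega$, and so $L(\hh)\le C\Omega$. Taking expectations gives $\E L(\hh)\le C\Lambda(h_*)\le CR(h_*)$, and $h_*$ was arbitrary.\qed

\subsection{Proof of Lemma~\ref{lem:suff}}\label{app:suff}

In the first case, for each $\eps>0$ there is a $C_\eps$ with $|\log f(y+x)-\log f(y)|\le\eps+C_\eps|x|$. Hence $f_h/f\to1$ uniformly, and the set in C1 is eventually empty.

In the second case, let $G\sim N(0,I)$, and let $\rho_h(y)$ be the root mean square of
\[
u(y+hG)-u(y)-hG^T\nabla u(y)=h^2\int_0^1(1-s)\,G^T\nabla^2u(y+shG)\,G\,ds .
\]
By continuity of translations in $L_2$, $h^{-2}\rho_h$ converges in $L_2$. Both $\nabla u$ and $\nabla^2u$ vanish almost everywhere on $\{u=0\}$, and hence so does the limit. Minkowski's inequality gives $|\sqrt{f_h}-(u^2+h^2|\nabla u|^2)^{1/2}|\le\rho_h$, and so
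\[
h^{-2}|\sqrt{f_h}-\sqrt f|\le h^{-2}\rho_h+|\nabla u|^2/(2u).
\]
The right side converges in $L_2$ to a function vanishing on $\{f=0\}$, and $f_h/f\to1$ almost everywhere on $\{f>0\}$. The integral in C1 is therefore $o(h^4)$. On the other hand, \eqref{eq:char} at a fixed $\omega\ne0$ with $\varphi(\omega)\ne0$ gives
\begin{equation}\label{eq:h4}
H^2(f,f_h)\ge c_f\min(h^4,1),\qquad c_f>0,
\end{equation}
for every density $f$.\qed

\subsection{Proof of Theorem~\ref{th:eff}}\label{app:eff}

(i) By Lemma~\ref{lem:risk}, $\Lambda=o(n)$ and $\Lambda\to\infty$. From $N=o(n)$ we get $t\to0$, and from \eqref{eq:h4} we get $h\to0$. For $0<\eps<1$, let
\[
T_\eps=\{f>0,\ a\le\eps,\ |\mu_1-1|\le\eps,\ |\mu_2-1|\le\eps\}.
\]
We first show that the complement of $T_\eps$ contributes $o(\Lambda)$ to $\int\lambda$.

By C1 at $h$ and $h/\sqrt2$, and by Lemma~\ref{lem:bias}, the set where $|\mu_1-1|>\eps$ or $|\mu_2-1|>\eps$ has probability $o(B/n)$ under $f$. By C2 and Karamata's theorem, $N/n=\int_0^tv(s)ds\sim tv(t)$, so
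\[
\eps\int_{\{a>\eps\}}f\le\int_{\{a>\eps\}}\min(f,t)\le\int_0^tv(s)ds-tv(t/\eps)=o(N/n).
\]
Thus $n\int_{T_\eps^c}f=o(\Lambda)$. The assertion follows from C1, because
\[
\lambda\le2nf+n(\sqrt{f_h}-\sqrt f)^2\,1\{|f_h-f|>\eps f\}.
\]
It remains true for $T=T_{\eps_n}$ if $\eps_n\to0$ slowly enough. By \eqref{eq:QS}, \eqref{eq:point}, \eqref{eq:W} and \eqref{eq:Y1}, we may restrict to $T$, with error $o(\Lambda)$, the integrals giving $\E\hta$, $R$, $\E Y_4$ and
\[
\E Y_1=\int\{nf\E\Psi(r+a)-n(f_h-f)\}.
\]

On $T$, put $\beta=\mu_1-1$. Write $\approx$ for equality up to $o(\beta^2+a)+O(1/n)$, uniformly on $T$. Such errors integrate against $nf$ to $o(\Lambda)$. We have $\sigma^2\approx a/p_0$ by \eqref{eq:mom}, and $\E(r-\mu_1)^4\le a^2\sigma^2+3\sigma^4\le Ca^2$. The same two estimates hold for $\hf_h/f$ in place of $r$. So both $s=r+a$ and $s=\hf_h/f$ satisfy $\E(s-1)^2\approx\beta^2+a/p_0$ and $\E|s-1|^3\approx0$. For all $s\ge0$,
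\[
(\sqrt s-1)^2=\tfrac14(s-1)^2+O(|s-1|^3),\qquad\Psi(s)=s-1-\tfrac12(s-1)^2+O(|s-1|^3),
\]
and $\Psi^4(s)\le C|s-1|^3$. Therefore $(\sqrt{\mu_1}-1)^2\approx\beta^2/4$, $\E\Psi^4(r+a)\approx0$, and
\[
\E\{(\hf_h/f)^{1/2}-1\}^2\approx\tfrac14(\beta^2+a/p_0),\qquad
\E\Psi(r+a)-\beta\approx a-\tfrac12(\beta^2+a/p_0).
\]
Finally, put $\tilde Q=\sum_{j\le n}Z_j^2$ and $\tilde r=\sum_{j\le n}Z_j$. Then $Q/S=mf\tilde Q/\tilde r$ and $|\tilde Q/\tilde r-\tilde Q|\le a|1-\tilde r|$, so $\E(\tilde Q/\tilde r)\approx a/p_0$. Integrating, we find that, up to $o(\Lambda)$,
\[
\E\hta=N/p_0,\qquad R=B+N/(4p_0),\qquad\E Y_1=N-2R,\qquad\E Y_4=0 .
\]
This proves (i), and shows that $\Gamma=2R_p+o(\Lambda)$.

(ii) Choose $h_*$ with $R_p(h_*)\le\inf R_p+1$, and write $\Lambda_*=\Lambda(h_*)$. Since $R_p$ and $\Lambda$ are of the same order, $\Lambda_*\le C\inf\Lambda$. Any sequence with $h\to0$ and $nh^d\to\infty$ shows that $\inf\Lambda=o(n)$. Also, $\E\xi=o(\Lambda_*)$ by Lemmas~\ref{lem:risk} and~\ref{lem:unif}.

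Let $\mathcal G=\{g:\Lambda(g)\le M\Lambda_*\}$, where $M$ is a large constant. By \eqref{eq:sep}, $\mathcal G\subset J$ for large $n$. By \eqref{eq:master} and \eqref{eq:chain}, with probability tending to one, $\hh\in\mathcal G$ and $A(h_*,g)\le0$ for all $g\notin\mathcal G$. The expansions above hold along every sequence in $\mathcal G$, and hence uniformly on $\mathcal G$. In particular, $\sup_{\mathcal G}Y_4=o_P(\Lambda_*)$, while $\sup_{\mathcal G}Y_2=O_P(\Lambda_*)$. So \eqref{eq:add} gives
\[
\sup_{g\in\mathcal G}\big|A(h_*,g)-2R_p(h_*)+2R_p(g)\big|=o_P(\Lambda_*).
\]
It follows that $\BAIC(h_*)=o_P(\Lambda_*)$. Since $-A(h_*,\hh)\le\BAIC(h_*)+1$, we get $R_p(\hh)\le R_p(h_*)+o_P(\Lambda_*)$, which proves (ii).

(iii) When $p=p_0$, $R/R_p\to1$ uniformly on $\mathcal G$. If $M$ is large, then $R\ge R(h_*)$ outside $\mathcal G$. Hence $R(\hh)/\inf R\to1$ in probability. Next,
\[
\sup_J|L/R-1|\le C(\xi/\Lambda_*)^{1/2}\to0
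\]
in probability. By \eqref{eq:sep}, with probability tending to one, $L>L(h_*)$ everywhere outside $J$. Thus both $L(\hh)/\inf R$ and $\inf L/\inf R$ tend to one in probability, which gives the second limit.

Finally, $L(\hh)/\inf R\le C(1+\xi/\Lambda_*)$, and $\xi/\Lambda_*\to0$ in $L_1$. The ratio is therefore uniformly integrable, and the first limit follows.\qed

\end{document}
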